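# Rate-Optimal Regret for Agnostic Reinforcement Learning under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning (RL) in a discounted MDP. The learner has a policy class $\Pi$, accessed through a classification oracle, and competes with its best member, which need not be an optimal policy. Under variational gradient dominance (VGD), existing algorithms find a good policy, but the best regret implied by their guarantees over $T$ episodes is of order $T^{2/3}$. We give an algorithm whose regret above the VGD error floor is
$$\widetilde O\big(\nu^{3/2}H^{5/2}\sqrt{AT\log|\Pi|}\big),$$
where $\nu$ is the VGD coefficient, $H$ the effective horizon and $A$ the number of actions. The algorithm makes at most $T$ oracle calls, uses no value function class, and does not need to know $\nu$. We also show that *(i)* the dependence on $T$, $A$ and $\log|\Pi|$ is optimal up to logarithmic factors, and a factor of $\nu$ is unavoidable; and *(ii)* for non-convex $\Pi$, assuming VGD only on $\Pi$, rather than on its convex hull, does not allow learning from fewer than $2^{\Omega(H)}$ episodes.

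## 1 Introduction

Policy optimization methods improve an agent by searching a class of policies directly. In a large environment there is no reason to expect the class to contain an optimal policy, so the natural benchmark is the best policy it does contain. This is *agnostic policy learning*. Without further assumptions, it takes a number of episodes exponential in the horizon.

Sherman, Koren and Mansour (2025a, 2025b) proposed to study the problem under VGD. This condition bounds the suboptimality of a policy by $\nu$ times the best first-order improvement available in the class. It is weaker than the classical completeness and coverage conditions, and they showed that it gives polynomial sample complexity, independently of the number of states.

Those guarantees concern the final policy only. The algorithms take a uniformly random action in every training episode, and may lose a constant amount each time. An agent that learns while deployed is judged instead by its *regret*.

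For contextual bandits, the one-step case, VGD holds automatically and the situation is well understood. Uniform exploration gives regret $T^{2/3}$ (Langford and Zhang, 2007), while the optimal $\sqrt{AT\log|\Pi|}$ is attainable, up to logarithms, with a classification oracle (Dudík et al., 2011; Agarwal et al., 2014). We show that the same rate is attainable, with the same oracle, in every MDP that satisfies VGD.

### 1.1 Our contributions

**Rate-optimal regret.** Our main result (Theorem 4) is a $\sqrt T$ regret bound for a variant of Conservative Policy Iteration (CPI; Kakade and Langford, 2002). The class may be infinite, in which case a covering number replaces $|\Pi|$. To our knowledge, no $\sqrt T$ bound was known for general policy classes under VGD, even for computationally unbounded algorithms. The result also covers the completeness and coverage setting (Corollary 5).

**Cheap policy improvement.** The main technical result (Theorem 3) needs no assumption on the MDP. Given a policy and an accuracy $\epsilon$, our procedure either improves its normalized cost by $\epsilon$ or returns an $O(\epsilon)$-stationary policy. It uses $\widetilde O(A\log|\Pi|/\epsilon^2)$ episodes, whose average cost exceeds that of the given policy by at most $\epsilon$.

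**Lower bounds.** Regret $\widetilde\Omega(\nu H\sqrt{AT\log|\Pi|})$ is unavoidable (Theorem 6). We also clarify the non-convex case. Sherman et al. (2025b) state their CPI guarantee under VGD on $\Pi$, but their proof applies the condition at mixtures of policies. Theorem 7 shows that VGD on $\Pi$ alone is insufficient for every algorithm.

| Method | Final error | Regret |
|---|---|---|
| Steepest descent, mirror descent and doubly approximate CPI (Sherman et al., 2025b) | $T^{-2/15}$ | $T^{15/17}$ |
| CPI (Sherman et al., 2025b) | $T^{-1/3}$ | $T^{3/4}$ |
| Variance-reduced CPI (Agarwal et al., 2023) | $T^{-1/2}$ | $T^{2/3}$ |
| **Bandit CPI (this work)** | $T^{-1/2}$ | $T^{1/2}$ |

*Table 1. Dependence on the number of episodes, ignoring logarithms and error floors. The earlier regret entries are obtained by exploring first and then committing to the output. Agarwal et al. (2023) assume completeness and a coverage condition, from which they derive gradient dominance.*

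Two limitations remain. Our upper and lower bounds differ by a factor of $\sqrt\nu H^{3/2}$, up to logarithms. Also, like CPI, our algorithm stores many oracle outputs, so it is not actor-oracle efficient in the sense of Sherman et al. (2025b).

### 1.2 Related work

**Policy learning under gradient dominance.** The passage from stationarity to global optimality goes back to Kakade and Langford (2002), and was developed by Scherrer and Geist (2014) and Bhandari and Russo (2024). The closest results to ours are those in Table 1. In particular, the $T^{-1/2}$ rate for the final policy appears in Agarwal et al. (2023), and we do not claim it as new. Cesani et al. (2026) obtain that rate under gradient dominance in parameter space. These guarantees do not bound the cost of exploration. Chang et al. (2015) use bandit feedback on one-step deviations in structured prediction, with a local benchmark.

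**Regret and agnostic learning in RL.** Regret of order $\sqrt T$ is known under structural assumptions on the dynamics or on a value function class (e.g., Jin et al., 2021; Sherman et al., 2024). Papini et al. (2019) obtain it when Rényi divergences between trajectory distributions are bounded, with constants that can be exponential in the horizon. The limits of agnostic policy learning without VGD are studied by Jia et al. (2023), Krishnamurthy et al. (2025) and Li et al. (2026).

**Techniques we build on.** Our estimation subroutine is a version of the algorithm of Agarwal et al. (2014). We include a full analysis, using the series behind geometric resampling (Neu and Bartók, 2013). Arranging Frank–Wolfe gradient estimates in a binary tree is due to Asi et al. (2021). The new step is to make each correction in the tree a low-regret bandit problem, and to show that the resulting non-uniform errors can be added.

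## 2 Preliminaries

**Discounted MDPs.** Let $(\mathcal S,\mathcal A,\mathbb P,r,\gamma,\rho_0)$ be a finite MDP with $A\ge2$ actions, costs $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. Put $H=1/(1-\gamma)$.

A *policy* is an element of $\Delta(\mathcal A)^{\mathcal S}$. A *strategy* is any rule for acting within an episode, possibly randomized and history dependent. We write $V(\sigma)$ for the expected discounted cost of a strategy $\sigma$. For a policy $\pi$, we write $Q^\pi$ for its action-value function and $\mu^\pi$ for its normalized discounted occupancy measure.

**Learning objective.** Let $\Pi$ be a compact set of policies, with convex hull $\bar\Pi$, and let $V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi)$. In each of $T\ge3$ episodes the learner chooses a strategy $\sigma_t$, runs it from $s_0\sim\rho_0$, and observes the trajectory until it decides to stop. Its regret is
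$$\mathrm{Reg}_T=\sum_{t=1}^T\big(V(\sigma_t)-V^\star(\Pi)\big).$$

### 2.1 Problem setup

The learner has an exact classification oracle. Given finitely many pairs $(s_i,z_i)\in\mathcal S\times\mathbb R^A$, it returns a minimizer of $\sum_i\langle z_i,\pi_{s_i}\rangle$ over $\Pi$. Let
$$G(\pi)=\max_{v\in\Pi}\langle\nabla V(\pi),\pi-v\rangle .$$

**Definition (VGD).** Let $\nu\ge1$ and $\varepsilon_{\rm vgd}\ge0$. We say that $(\nu,\varepsilon_{\rm vgd})$-VGD holds on a set of policies if every $\pi$ in the set satisfies
$$V(\pi)-V^\star(\Pi)\le\nu G(\pi)+\varepsilon_{\rm vgd}.$$

We assume VGD on $\bar\Pi$. For convex $\Pi$, this is the assumption of Sherman et al. (2025b).

Let $\mathcal N$ be the size of a smallest subset of $\Pi$ that is a $1/T$-net in the norm $\max_s\|\pi_s\|_1$. Thus $\mathcal N\le|\Pi|$. Fix $\delta\in(0,1)$ and put
$$L=\log(4T\mathcal N/\delta),\qquad m=\lceil H\log T\rceil\ge2 .$$

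## 3 Policy learning via contextual bandits

Our algorithm stops each episode after $m$ steps and records the normalized cost
$$c=(1-\gamma)\sum_{h<m}\gamma^hr(s_h,a_h)\in[0,1].$$
Strategies may be continued arbitrarily after these steps. Let $F(\sigma)$ be the mean of $c$ under $\sigma$.

For policies $p_1,\dots,p_m$, let $F(p_1,\dots,p_m)$ be the mean cost of playing them in a uniformly random order, one per step. This function is symmetric and is affine in each argument. Define
$$f(x)=F(x,\dots,x),\qquad g_x(v)=F(x,\dots,x,v),\qquad \mathrm{gap}(x)=f(x)-\min_{v\in\Pi}g_x(v).$$

A *background* $B$ is a distribution over lists of $m-1$ policies. The strategy $(B,v)$ draws a list from $B$, appends $v$, and plays the result in random order. Its mean cost is denoted by $\ell_B(v)$.

A background defines a stochastic contextual bandit, whose context is the state $s$ at which $v$ acts. Neither the law of $s$ nor the law of $c$ given $s$ and the chosen action depends on $v$. Hence $\ell_B(v)=\mathbb E_s\langle\bar c_s,v_s\rangle$ for some vectors $\bar c_s\in[0,1]^A$.

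**Lemma 1.** *Let $x,y,v$ be policies.*

*(a) $G(x)\le Hm(\mathrm{gap}(x)+2/T)$. Every strategy satisfies $HF(\sigma)\le V(\sigma)\le HF(\sigma)+H/T$.*

*(b) If $0<\epsilon\le1/4$ and $g_x(v)\le f(x)-2\epsilon$, then $f\big((1-\frac\epsilon m)x+\frac\epsilon mv\big)\le f(x)-\epsilon^2$.*

*(c) Let $x'=\lambda x+(1-\lambda)y$ with $\lambda\in(0,1)$. Draw $m-1$ entries independently, choosing $x$ with probability $\lambda$ and $y$ otherwise. Let $B$ be their law conditioned on choosing $y$ at least once. Then*
$$g_{x'}=(1-w)g_x+w\,\ell_B,\qquad w=1-\lambda^{m-1}.$$

The next lemma estimates a bandit cheaply, by allowing larger errors on worse policies. Throughout, the *good event* is a concentration event of probability at least $1-\delta$, defined in Appendix A.2.

**Lemma 2.** *There is a procedure $\mathrm{Estimate}(B,\alpha,\theta)$, for $0<\alpha\le1$ and $\theta\ge\alpha$, with the following properties on the good event. Write $\ell=\ell_B$ and $\ell^\star=\min_\Pi\ell$.*

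*(a) It uses at most $10^3AL/\alpha^2$ episodes.*

*(b) Its strategies satisfy $\sum_t(F(\sigma_t)-\ell^\star)_+\le12\cdot10^3AL\theta/\alpha^2$.*

*(c) If it finishes within the episode budget, it returns a linear function $\hat\ell$, in the form accepted by the oracle, such that*
$$|\hat\ell(v)-\ell(v)|\le\alpha+\frac\alpha\theta\big(\ell(v)-\ell^\star\big)\qquad\text{for all }v\in\bar\Pi .$$

The reduction has three ingredients. In this informal description we track only the dependence on $\epsilon$.

**(i) Solve small bandits.** By Lemma 1(b), improving the cost by $\epsilon$ takes $1/\epsilon$ CPI steps. Estimating each $g_x$ afresh would cost regret $1/\epsilon$ per step, which leads to $T^{2/3}$ overall. By Lemma 1(c), it suffices to estimate a correction of weight $w$ to accuracy $\epsilon/w$, at regret $w/\epsilon$. When the corrections are arranged in a binary tree, their weights sum to $O(\log(1/\epsilon))$.

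**(ii) Add the errors.** Now $g_x$ is an average of a few bandits, each estimated accurately only near its own optimum. A policy could be good on average by being very bad in one bandit and very good in another. Its estimate would then be useless. This cannot happen unless some bandit has an optimum well below the cost of the starting policy.

**(iii) Use the exception.** Each bandit consists of strategies that can actually be played. A very low optimum therefore gives a strategy that beats the starting policy. We play it, and spend the savings on repeating the computation with more exploration.

## 4 Policy learning algorithms

### 4.1 The improvement step

Let $\epsilon\le1/4$ be a power of $1/2$. Algorithm 1 produces CPI iterates $x_0,x_1,\dots$ with step size $\epsilon/m$ and directions $v_0,v_1,\dots$.

For $k\ge1$, let $k^-$ be obtained by deleting the lowest nonzero binary digit of $k$. Then
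$$x_k=\lambda x_{k^-}+(1-\lambda)y,\qquad\lambda=(1-\epsilon/m)^{k-k^-},$$
where $y$ is a known mixture of $v_{k^-},\dots,v_{k-1}$. Let $B_k$ and $w_k$ be the background and weight that Lemma 1(c) assigns to this decomposition. Let $B_0$ be the list $(x_0,\dots,x_0)$, and let $w_0=1$.

> **Algorithm 1: Improve$(x,\epsilon)$**
>
> Set $J=\log_2(2/\epsilon)$, $\ \alpha=\epsilon/(7J)$, $\ N=\lceil10^6J^4AL/\epsilon^2\rceil$ and $n_\epsilon=2JN$.
>
> 1. Play $x$ for $N$ episodes, and let $\hat b$ be the average cost. Set $\tau=\epsilon$.
> 2. Begin an *attempt*. Set $x_0=x$. For $k=0,\dots,1/\epsilon-1$:
>    - (a) Set $\hat\ell_k=\mathrm{Estimate}(B_k,\alpha/w_k,\tau/w_k)$ and $u_k\in\arg\min_\Pi\hat\ell_k$.
>    - (b) If $w_k(\hat b-\hat\ell_k(u_k))>4\tau$, double $\tau$, play $(B_k,u_k)$ for $N$ episodes, and restart Step 2.
>    - (c) Set $\hat g_k=(1-w_k)\hat g_{k^-}+w_k\hat\ell_k$, with $\hat g_0=\hat\ell_0$. Take $v_k\in\arg\min_\Pi\hat g_k$.
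>    - (d) If $\hat g_k(x_k)-\hat g_k(v_k)<4\epsilon$, set the output to $(x_k,\text{stationary})$ and go to Step 4.
>    - (e) Set $x_{k+1}=(1-\epsilon/m)x_k+(\epsilon/m)v_k$.
> 3. Set the output to $(x_{1/\epsilon},\text{improved})$.
> 4. Play $x$ until the call has used $n_\epsilon$ episodes, and return the output.

**Theorem 3.** *In any MDP, on the good event, a call to $\mathrm{Improve}(x,\epsilon)$ with $x\in\bar\Pi$ has the following properties.*

*(a) At every time during the call, the strategies it has played satisfy $\sum_t(F(\sigma_t)-f(x))\le\epsilon n_\epsilon$.*

*(b) Unless the episode budget runs out, it uses exactly $n_\epsilon$ episodes and returns $x'\in\bar\Pi$ with $f(x')\le f(x)$. If it reports "improved", then $f(x')\le f(x)-\epsilon$. If it reports "stationary", then $\mathrm{gap}(x')\le6\epsilon$.*

### 4.2 Bandit Conservative Policy Iteration

> **Algorithm 2: Bandit CPI**
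>
> Start from any $x=\pi^1\in\Pi$, with $\epsilon=1/4$.
>
> Repeatedly replace $x$ by the policy returned by $\mathrm{Improve}(x,\epsilon)$. Halve $\epsilon$ whenever the report is "stationary".
>
> Stop after $T$ episodes, and return the current $x$ as $\hat\pi$.

**Theorem 4.** *Bandit CPI makes at most $T$ oracle calls. With probability at least $1-\delta$, both of the following hold.*

*(a) For every pair $(\nu,\varepsilon_{\rm vgd})$ for which VGD holds on $\bar\Pi$,*
$$\mathrm{Reg}_T\le O\big(\nu^{3/2}H^{5/2}\sqrt{ALT}\,\log^4T\big)+T\varepsilon_{\rm vgd}.$$
*The same bound, divided by $T$, holds for $V(\hat\pi)-V^\star(\Pi)$.*

*(b) Whether or not VGD holds,*
$$\sum_{t=1}^T\big(V(\sigma_t)-V(\pi^1)\big)\le O\big(H\sqrt{ALT}\,\log^{5/2}T\big).$$

Part (b) says that even when VGD fails, running the algorithm costs little more than keeping the initial policy. Apart from oracle calls and evaluations of the returned policies, the running time is polynomial in $T$, $A$ and $H$.

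**Corollary 5.** *Suppose that for each $\pi\in\bar\Pi$, the class $\Pi$ contains a policy that is greedy for $Q^\pi$. Let $\mu^\star$ be the occupancy measure of an optimal policy, and suppose $D_\infty=\max_s\mu^\star(s)/\rho_0(s)<\infty$. Then, with probability at least $1-\delta$, the regret of Bandit CPI against the optimal policy is $O(D_\infty^{3/2}H^4\sqrt{ALT}\log^4T)$.*

## 5 Lower bounds

Both bounds allow arbitrary strategies and unlimited computation.

**Theorem 6.** *Let $\nu\ge1$, let $A\ge2$ and $d\ge1$ be integers, and put $k=2+\lceil2\log_A\nu\rceil$. Suppose $H\ge2k$ and $T\ge\nu^2Ad$. There is a class with $\log|\Pi|=dk\log A$ such that, for every learner, some MDP satisfying $(\nu,0)$-VGD on $\bar\Pi$ has*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{\nu H\sqrt{AdT}}{36k}.$$

**Theorem 7.** *Let $H\ge4$, $k=\lfloor H/2\rfloor$ and $A=2$. There is a class of size $2^{k+1}$, and a distribution over MDPs satisfying $(2,0)$-VGD on $\Pi$, such that every learner has*
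$$\mathbb E\big[V(\sigma_t)-V^\star(\Pi)\big]\ge H/10\qquad\text{for all }t\le2^{k-1}.$$

An output policy can be viewed as the strategy of one additional episode. Theorem 7 therefore also rules out polynomial sample complexity.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

(a) The claim about strategies follows from $\gamma^m\le1/T$.

The expected cost at step $h$ lies in $[0,1]$, and is affine in each of the $h+1$ policies used up to that step. Its derivative along the segment from $x$ to $v$ therefore has absolute value at most $h+1$. So the derivatives of $V/H$ and $f$ along this segment differ by at most
$$(1-\gamma)\sum_{h\ge m}(h+1)\gamma^h=\gamma^m(m+H)\le2m/T.$$
By symmetry of $F$, the derivative of $f$ at $x$ is $m(g_x(v)-f(x))$. Changing sign and maximizing over $v\in\Pi$ proves the claim.

(b) Expand $F$ in each argument, so that each is independently $v$ with probability $\epsilon/m$ and $x$ otherwise. We choose $v$ exactly once with probability at least $\epsilon(1-\epsilon)$, and at least twice with probability at most $\epsilon^2/2$. The change in $f$ is thus at most $-2\epsilon^2(1-\epsilon)+\epsilon^2/2\le-\epsilon^2$.

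(c) Expand the first $m-1$ arguments of $F(x',\dots,x',v)$, and separate the term in which $x$ is always chosen. ∎

### A.2 The good event

A *batch* consists of $n\le T$ episodes of a fixed strategy $(B,q)$, where all entries of the policy $q$ are at least $\xi_0>0$. It gives i.i.d. triples $(s_t,a_t,c_t)$ of context, action and cost. For a policy $v$ and a positive array $z$, define
$$\hat\ell(v)=\frac1n\sum_{t=1}^n\frac{c_t\,v_{s_t,a_t}}{q_{s_t,a_t}},\qquad W(z,v)=\mathbb E_s\sum_a\frac{v_{s,a}}{z_{s,a}}.$$
Let $\widehat{\mathbb E}_s$ denote the average over the sampled contexts, and let $\widehat W$ be the corresponding version of $W$. Scalars are added to arrays entrywise.

**Lemma 8.** *With probability at least $1-\delta/T$, for all $v,p\in\bar\Pi$ and $\xi\in(0,1/2]$,*
$$|\hat\ell(v)-\ell_B(v)|\le\sqrt{\frac{2L\,W(q,v)}n}+\frac{5L}{\xi_0n},\tag{1}$$
$$W(p+\xi,v)\le2\widehat W(p+\xi,v)+\frac{8L}{n\xi^2}.\tag{2}$$

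*Proof.* Each summand of $\hat\ell(v)$ has mean $\ell_B(v)$, lies in $[0,1/\xi_0]$, and has second moment at most $W(q,v)$. Bernstein's inequality gives (1) on the net, with $1$ in place of $5$, except with probability $2\mathcal Ne^{-L}$.

Replacing $v\in\Pi$ by a nearest net point changes each of $\hat\ell(v)$, $\ell_B(v)$ and $W(q,v)$ by at most $1/(\xi_0T)$. Since $n\le T$ and $L\ge1$, this proves (1) on $\Pi$. The left side is convex in $v$ and the right side is concave, so (1) extends to $\bar\Pi$.

For (2), take $j\ge0$ and policies $v,p^1,\dots,p^j$, and let
$$Z(s)=\sum_av_{s,a}\prod_{i=1}^j(1-p^i_{s,a})\in[0,1].$$
The lower-tail Chernoff bound gives $\mathbb EZ\le2\widehat{\mathbb E}Z+2(j+1)L/n$, except with probability $e^{-(j+1)L}$. Take a union bound over all $j$ and all tuples from the net. The total failure probability is at most
$$\sum_{j\ge0}(\mathcal Ne^{-L})^{j+1}\le2\mathcal Ne^{-L}.$$

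Moving a tuple from $\Pi$ to the net changes $Z$ by at most $(j+1)/T$. Therefore every tuple from $\Pi$ satisfies
$$\mathbb EZ\le2\widehat{\mathbb E}Z+5(j+1)L/n.$$
Both sides are affine in each policy, so this extends to tuples from $\bar\Pi$. Set $p^1=\dots=p^j=p$, multiply by $(1+\xi)^{-j-1}$, and sum over $j$. Inequality (2) follows from the identities
$$\sum_{j\ge0}\frac{(1-p_{s,a})^j}{(1+\xi)^{j+1}}=\frac1{p_{s,a}+\xi},\qquad\sum_{j\ge0}\frac{j+1}{(1+\xi)^{j+1}}=\frac{1+\xi}{\xi^2}.$$
Finally, $4\mathcal Ne^{-L}=\delta/T$. ∎

The *good event* is that (1) and (2) hold for every completed batch, and that $|\hat b-f(x)|\le\epsilon$ for every completed Step 1 of Algorithm 1.

Each batch and each Step 1 uses fresh episodes, with a strategy determined by the past. Conditionally on the past, each fails with probability at most $\delta/T$, by Lemma 8 or Hoeffding's inequality. There are at most $T$ of them, so the good event has probability at least $1-\delta$.

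### A.3 The estimation procedure

> **Algorithm 3: Estimate$(B,\alpha,\theta)$**
>
> Let $I=\max\{0,\lfloor\log_2(1/\theta)\rfloor\}$ and $\theta_i=2^{-i}$. Put $\alpha_i=\theta_i/4$ for $i<I$, and $\alpha_I=\alpha$. Let $q_0$ be the uniform policy.
>
> For $i=0,\dots,I$:
>
> 1. Play $(B,q_i)$ for $n_i=\lceil128AL/\alpha_i^2\rceil$ episodes. Form $\hat\ell$ from this batch. If $i=I$, return it.
> 2. Take $\hat v\in\arg\min_\Pi\hat\ell$. Put $\widehat R=\hat\ell-\hat\ell(\hat v)$, $\ \xi=\theta_{i+1}/A$, and
> $$\Phi(p)=\widehat R(p)/\xi-\widehat{\mathbb E}_s\sum_a\log(p_{s,a}+\xi).$$
> 3. Start from $p=\hat v$. While $\max_{v\in\Pi}\langle\nabla\Phi(p),p-v\rangle>A$, take a maximizer $v$ and replace $p$ by $p+\frac12A\xi^2(v-p)$.
> 4. Set $q_{i+1}=(1-\theta_{i+1})p+\xi$.

**Oracle calls.** Each test in Step 3 is one oracle call. Along a segment between policies, the second derivative of $\Phi$ is at most $2/\xi^2$. Each update therefore decreases $\Phi$ by at least $A^2\xi^2/4=\theta_{i+1}^2/4$.

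Since $\widehat R\ge0$ on $\bar\Pi$, the total decrease is at most $A\log(1+1/\xi)$. This is at most $AL$, because $1/\xi\le n_i\le T$. Hence there are at most $4AL/\theta_{i+1}^2\le n_i/128$ updates. Including the calls in Algorithm 1, each completed batch is followed by at most $n_i/128+2\le n_i$ oracle calls. The whole run thus makes at most $T$.

**Proof of Lemma 2.** Write $R(v)=\ell(v)-\ell^\star$. We prove by induction that, for all $v\in\bar\Pi$,
$$q_i\ge\theta_i/A,\qquad W(q_i,v)\le16A\big(1+R(v)/\theta_i\big),\qquad R(q_i)\le5\theta_i.\tag{3}$$
This holds for $i=0$, where $W(q_0,v)=A$.

Assume (3) at stage $i$. Since $\alpha_i\le\theta_i$, inequality (1) gives
$$|\hat\ell(v)-\ell(v)|\le\frac{\alpha_i}2\sqrt{1+R(v)/\theta_i}+\frac{\alpha_i}2\le\alpha_i\big(1+R(v)/\theta_i\big).\tag{4}$$
Suppose $i<I$, and write $\theta'=\theta_{i+1}$. The error in (4) is at most $(\theta_i+R(v))/4$. Hence $|\hat\ell(\hat v)-\ell^\star|\le\theta_i/4$, and
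$$\tfrac34R(v)-\theta'\le\widehat R(v)\le\tfrac54R(v)+\theta'.\tag{5}$$
Next,
$$\langle\nabla\Phi(p),p-v\rangle=\frac{\widehat R(p)-\widehat R(v)}\xi+\widehat W(p+\xi,v)-\widehat W(p+\xi,p),$$
and $\widehat W(p+\xi,p)\le A$. So when Step 3 stops,
$$\widehat W(p+\xi,v)+\widehat R(p)/\xi\le2A+\widehat R(v)/\xi\qquad\text{for all }v\in\bar\Pi.\tag{6}$$

Taking $v=\hat v$ gives $\widehat R(p)\le2\theta'$. By (5), $R(p)\le4\theta'$, and therefore $R(q_{i+1})\le5\theta'$.

For general $v$, (5) and (6) give $\widehat W(p+\xi,v)\le3A(1+R(v)/\theta')$. Also $q_{i+1}\ge(p+\xi)/2$ and $8L/(n_i\xi^2)\le A$. By (2),
$$W(q_{i+1},v)\le2W(p+\xi,v)\le14A\big(1+R(v)/\theta'\big).$$
Since $q_{i+1}\ge\xi$, this completes the induction.

If $I\ge1$, then $\theta_I\ge\theta$, so part (c) follows from (4). If $I=0$, then (1) with $W(q_0,v)=A$ bounds the error by $\alpha$.

For parts (a) and (b), note that $n_i\le129AL/\alpha_i^2$ and $\theta_I\le2\theta$. When $I\ge1$, we also have $2^I\le1/\theta\le1/\alpha$. Summing geometric series gives
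$$\sum_in_i\le129\Big(\frac{16}3+1\Big)\frac{AL}{\alpha^2}\le\frac{10^3AL}{\alpha^2},$$
$$\sum_i5\theta_in_i\le645AL\Big(\frac{16}\theta+\frac{2\theta}{\alpha^2}\Big)\le\frac{12\cdot10^3AL\theta}{\alpha^2}.\qquad∎$$

## B Proofs for Section 4

We work on the good event throughout.

### B.1 Proof of Theorem 3

Write $b=f(x)$, $\ell_k=\ell_{B_k}$, $\ell_k^\star=\min_\Pi\ell_k$ and $g_k=g_{x_k}$. Note that $J\ge3$ and $21\alpha\le\epsilon\le\tau$.

**The tree.** For $k\ge1$, we have $w_k=1-(1-\epsilon/m)^{(m-1)(k-k^-)}$. Since $m\ge2$,
$$\epsilon/3\le1-e^{-\epsilon/2}\le w_k\le(k-k^-)\epsilon .$$
In particular, $\alpha/w_k\le1$, so every call to Estimate is admissible. Among $1\le k<1/\epsilon$, each value $k-k^-=2^i$ occurs $1/(2^{i+1}\epsilon)$ times. Hence
$$\sum_kw_k\le1+\tfrac12\log_2(1/\epsilon)\le J.\tag{7}$$

Let $P_k=\{k,k^-,(k^-)^-,\dots,0\}$, a set of at most $J$ indices. Unrolling Lemma 1(c) and Step 2(c) gives common weights $\omega_{k,i}$ with
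$$g_k=\sum_{i\in P_k}\omega_{k,i}\ell_i,\qquad\hat g_k=\sum_{i\in P_k}\omega_{k,i}\hat\ell_i,\qquad0\le\omega_{k,i}\le w_i,\qquad\sum_{i\in P_k}\omega_{k,i}=1.\tag{8}$$

**The restart test.** Lemma 2 gives
$$|\hat\ell_k(v)-\ell_k(v)|\le\frac\alpha{w_k}+\frac\alpha\tau\big(\ell_k(v)-\ell_k^\star\big).\tag{9}$$
Since $\alpha/\tau\le1/2$, it follows that
$$|\hat\ell_k(u_k)-\ell_k^\star|\le\alpha/w_k,\qquad\ell_k(u_k)\le\ell_k^\star+4\alpha/w_k.$$

If Step 2(b) triggers a restart, then $w_k(b-\ell_k(u_k))>4\tau-\epsilon-5\alpha\ge2\tau$. As $w_k\le1$,
$$\ell_k(u_k)\le b-2\tau,\tag{10}$$
where $\tau$ is the value before doubling.

Otherwise, $w_k(b-\ell_k^\star)\le4\tau+\epsilon+\alpha\le6\tau$. So, once indices $0,\dots,k$ of an attempt have passed the test, (8) implies
$$\sum_{i\in P_k}\omega_{k,i}(b-\ell_i^\star)\le6J\tau.\tag{11}$$

**Accuracy.** For such $k$ and every $v\in\bar\Pi$, equations (8), (9) and (11) give
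$$\begin{aligned}|\hat g_k(v)-g_k(v)|&\le J\alpha+\frac\alpha\tau\sum_{i\in P_k}\omega_{k,i}\big(\ell_i(v)-\ell_i^\star\big)\\&\le J\alpha+\frac\alpha\tau\big(g_k(v)-b+6J\tau\big)\\&\le\epsilon+\big(g_k(v)-b\big)_+ .\end{aligned}$$
This has two consequences:

- If $g_k(v)\le b$, then $|\hat g_k(v)-g_k(v)|\le\epsilon$.
- If $g_k(v)>b$, then $\hat g_k(v)\ge b-\epsilon$.

**Descent.** We show by induction that $f(x_k)\le b-k\epsilon^2$ within each attempt. This holds for $k=0$. Suppose it holds for $k$, and that index $k$ passes the restart test.

Since $g_k(x_k)=f(x_k)\le b$, the first consequence applies both to $x_k$ and to a minimizer of $g_k$. If Step 2(d) stops the attempt, then $\mathrm{gap}(x_k)\le4\epsilon+2\epsilon=6\epsilon$.

If it does not, then $\hat g_k(v_k)\le f(x_k)-3\epsilon<b-\epsilon$. The second consequence forces $g_k(v_k)\le b$, and the first then gives $g_k(v_k)\le f(x_k)-2\epsilon$. Lemma 1(b) completes the induction. After $1/\epsilon$ steps, the cost has fallen by at least $\epsilon$. This proves the claims about the output.

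**Cost of an attempt.** Consider the call to Estimate at index $k$, whether or not it leads to a restart. For $k=0$, we have $\ell_0^\star\le\ell_0(x)=b$.

For $k\ge1$, inequality (11) already holds at $k^-$, so $g_{k^-}\ge b-6J\tau$ on $\bar\Pi$. Lemma 1(c) gives
$$w_k(\ell_k^\star-b)\le w_k\big(\ell_k(x_k)-b\big)=f(x_k)-b+(1-w_k)\big(b-g_{k^-}(x_k)\big)\le6J\tau .$$

Put $M=AL/\alpha^2$. By Lemma 2, the call uses at most $10^3Mw_k^2$ episodes. Over these episodes,
$$\sum_t(F(\sigma_t)-b)_+\le12\cdot10^3M\tau w_k+10^3Mw_k^2\cdot\frac{6J\tau}{w_k}\le10^4JM\tau w_k .$$
Now sum over $k$, using (7), $w_k\le1$ and $10^4J^2M\le N$. The estimation calls of one attempt use at most $N$ episodes, and over them
$$\sum_t(F(\sigma_t)-b)_+\le N\tau.\tag{12}$$

**Total cost and length.** Episodes of $x$ have no excess over $b$. By (12), the first attempt has excess at most $N\epsilon$.

Every later attempt, with parameter $\tau$, is preceded by $N$ episodes of a strategy with mean cost at most $b-\tau$, by (10). These save at least $N\tau$, which covers (12) in advance. The cumulative excess is therefore always at most $N\epsilon\le\epsilon n_\epsilon$, proving (a).

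Costs are nonnegative and $b\le1$, so (10) also shows that $\tau\le1$ in every attempt. There are thus at most $J$ attempts. Each uses at most $N$ episodes and is preceded by $N$ more. The call reaches Step 4 within $2JN=n_\epsilon$ episodes, which completes (b). ∎

### B.2 Proof of Theorem 4

The number of oracle calls was bounded in Appendix A.3.

A *phase* consists of all calls to Improve with the same $\epsilon$. If a phase with $\epsilon<1/4$ is entered, a call with accuracy $2\epsilon$ was completed, so $n_{2\epsilon}\le T$. By the definition of $n_\epsilon$, this implies
$$1/\epsilon\le\sqrt T,\qquad n_\epsilon\le20n_{2\epsilon}\le20T.\tag{13}$$
Consequently, there is $K=O(AL\log^5T)$ such that $n_\epsilon\le K/\epsilon^2$ in every phase entered.

**Lemma 9.** *Let $f^\circ\ge0$ and $\kappa\ge1$. Suppose that every phase starts at a policy $x$ with $f(x)\le f^\circ+12\kappa\epsilon$. Then*
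$$\sum_{t=1}^T(F(\sigma_t)-f^\circ)\le231\kappa^{3/2}\sqrt{KT},\qquad f(\hat\pi)-f^\circ\le51\kappa^{3/2}\sqrt{K/T}.$$

*Proof.* Number the calls in a phase by $j=0,1,\dots$. All calls before call $j$ reported "improved", so call $j$ starts with cost at most $f^\circ+(12\kappa-j)\epsilon$. If it uses $t$ episodes, Theorem 3 bounds its contribution to the sum by
$$t(12\kappa-j)\epsilon+\epsilon n_\epsilon.\tag{14}$$
Only the last call of the run can have $t<n_\epsilon$.

Put $\epsilon_\star=\sqrt{\kappa K/T}$. If $\epsilon_\star>1/4$, the sum is at most $T\le4\sqrt{\kappa KT}$. Assume then that $\epsilon_\star\le1/4$.

By (14), any one phase contributes at most
$$\epsilon n_\epsilon\Big(1+\sum_{j\ge0}(12\kappa+1-j)_+\Big)\le99\kappa^2K/\epsilon.$$
The phases with $\epsilon\ge\epsilon_\star$ together contribute at most $198\kappa^2K/\epsilon_\star$.

In the remaining phases, (14) gives at most $13\kappa\epsilon_\star$ per episode, plus $\epsilon n_\epsilon$ for the last call. By (13), these phases contribute at most $33\kappa\epsilon_\star T$. Adding the two bounds proves the first claim.

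For the second claim, suppose $f(\hat\pi)>f^\circ$. The cost of $x$ never increases, so every call started above $f^\circ$. Each phase therefore has at most $13\kappa$ calls. If $\epsilon$ is the final accuracy, then $T\le\frac43\cdot13\kappa K/\epsilon^2$. Combining this with $f(\hat\pi)-f^\circ\le12\kappa\epsilon$ proves the claim. ∎

For part (a) of the theorem, set
$$\kappa=\nu m,\qquad f^\circ=\frac{V^\star(\Pi)+\varepsilon_{\rm vgd}}H+\frac{2\kappa}T.$$
VGD and Lemma 1(a) give $f(x)-f^\circ\le\kappa\,\mathrm{gap}(x)$ on $\bar\Pi$.

The first phase starts with $\mathrm{gap}(x)\le1\le12\epsilon$. Each later phase follows a "stationary" report at accuracy $2\epsilon$, so it also starts with $\mathrm{gap}(x)\le12\epsilon$. Lemmas 9 and 1(a) now yield
$$\mathrm{Reg}_T\le231H\kappa^{3/2}\sqrt{KT}+H(2\kappa+1)+T\varepsilon_{\rm vgd}.$$
They give the same bound for $T(V(\hat\pi)-V^\star(\Pi))$. Substituting $\kappa\le2\nu H\log T$ proves (a).

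For part (b), apply Lemma 9 with $f^\circ=f(\pi^1)$ and $\kappa=1$. Its hypothesis holds because the cost of $x$ never increases. Then apply Lemma 1(a). ∎

### B.3 Proof of Corollary 5

This is the standard argument of Kakade and Langford (2002). Let $V^\star$ be the optimal value. For $\pi\in\bar\Pi$, put $d_s=\langle Q^\pi_s,\pi_s\rangle-\min_aQ^\pi_{s,a}\ge0$. Then
$$V(\pi)-V^\star\le H\,\mathbb E_{s\sim\mu^\star}d_s\le H^2D_\infty\,\mathbb E_{s\sim\mu^\pi}d_s=HD_\infty G(\pi).$$
The first step is the performance difference lemma, and the second uses $\mu^\pi\ge\rho_0/H$. The last uses the policy gradient theorem and the greedy policy in $\Pi$.

The proof of Theorem 4 uses $V^\star(\Pi)$ only as a nonnegative constant. It therefore applies with $V^\star$ in its place, $\nu=HD_\infty$ and $\varepsilon_{\rm vgd}=0$. ∎

## C Proofs for Section 5

Both constructions have the following form. The initial state is a context. For $k$ steps the cost is zero, and the state records the context and the actions taken. The process then enters an absorbing state, with per-step cost $0$ ("success") or $1$ ("failure"). The success probability depends on the context and on the word $u\in\mathcal A^k$ that was played.

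Thus $V(\sigma)=\gamma^kH\Pr_\sigma(\text{failure})$, where $\gamma^k\ge1-k/H\ge1/2$. All policies in $\Pi$ take one fixed action in the absorbing states.

### C.1 Proof of Theorem 6

There are $d$ equally likely contexts. Let $\Pi$ consist of the deterministic policies whose action depends only on the context and the step, so $|\Pi|=A^{dk}$.

Each context $i$ has a hidden word $z_i\in\mathcal A^k$. Its success probability is $\frac12+\phi(u,z_i)$, where
$$\phi(u,z)=\frac\beta k\Big(\big|\{h:u_h=z_h\}\big|+(\nu-1)\mathbf 1\{u=z\}\Big),\qquad\beta=\frac19\sqrt{\frac{Ad}T}.$$
Note that $0\le\phi\le\beta\nu\le1/4$.

**VGD.** Fix a policy in $\bar\Pi$ and a context. Its actions at different steps are independent. Let $p_h$ be the probability that step $h$ is correct, and let $\bar p$ be the average of the $p_h$. The loss in success probability is
$$\beta(1-\bar p)+\frac{\beta(\nu-1)}k\Big(1-\prod_hp_h\Big)\le\nu\beta(1-\bar p).$$
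Toward the policy that plays all the hidden words, the derivative of the success probability is at least $\beta(1-\bar p)$. Averaging over contexts proves $(\nu,0)$-VGD on $\bar\Pi$.

**Regret.** We use the averaging argument of Auer et al. (2002). Draw the hidden words independently and uniformly. Fix a context $i$ and the words of the other contexts.

Let $\mathbb P_z$ be the law of the interaction when $z_i=z$. Let $\mathbb P_0$ be the law when context $i$ always has success probability $1/2$. Since $A^k\ge A^2\nu^2$, every word $u$ satisfies
$$\mathbb E_z\,\phi(u,z)^2\le2\beta^2/A+2\beta^2\nu^2A^{-k}\le3\beta^2/A.$$
For $\phi\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\phi))\le3\phi^2$. Context $i$ occurs $T/d$ times in expectation, so the chain rule gives
$$\mathbb E_z\,\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\frac{9\beta^2T}{Ad}=\frac19.$$

Let $\sigma_t(z\mid i)\in[0,1]$ be the probability that $\sigma_t$ plays $z$ in context $i$. Its average over $z$ under $\mathbb P_0$ is $A^{-k}\le1/4$. By the Pinsker and Jensen inequalities,
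$$\mathbb E_z\,\mathbb E_{\mathbb P_z}\,\sigma_t(z\mid i)\le\tfrac14+\sqrt{1/18}\le\tfrac12.$$
Every incorrect word loses at least $\beta\nu/k$ in success probability. The expected regret, averaged over the hidden words, is therefore at least
$$\gamma^kH\cdot\frac T2\cdot\frac{\beta\nu}k\ge\frac{\nu H\sqrt{AdT}}{36k}.$$
Some choice of hidden words attains this bound. ∎

### C.2 Proof of Theorem 7

There are two contexts. The *lock* has probability $4/5$, and succeeds exactly when the word equals a hidden uniform $z\in\{0,1\}^k$. The *decoy* has probability $1/5$, and succeeds exactly when the first two actions differ.

A policy in $\Pi$ plays a fixed word in the lock, and one constant action in all decoy states. Thus $|\Pi|=2^{k+1}$. We measure values in units of $\gamma^kH$.

Every policy in $\Pi$ fails the decoy. So $V^\star(\Pi)=1/5$, and every policy in $\Pi$ has suboptimality at most $4/5$.

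Given $\pi\in\Pi$, mix in weight $\eta$ of the policy with the same word and the other decoy action. The mixture succeeds in the decoy with probability $2\eta(1-\eta)$. Hence $G(\pi)\ge2/5$, which proves $(2,0)$-VGD on $\Pi$.

Couple the learner's run with a run in which the lock never opens. The two agree until $z$ is first tried in the lock. In the second run, at most $t$ words are tried by episode $t$, and they are independent of $z$. So, given that episode $t$ starts in the lock, it succeeds with probability at most $t/2^k$.

For $t\le2^{k-1}$, the expected value of $\sigma_t$ is therefore at least $2/5$. In the original units, its expected suboptimality is at least $\gamma^kH/5\ge H/10$. ∎
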